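# Below the Riccati Operation Count: Hamiltonian Shooting in Exact Arithmetic for Long-Horizon Time-Invariant or Sparse Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model predictive controller solves a quadratic program at every sample, often through a sequence of interior-point Newton systems. With horizon $N$ and at most $n$ variables and constraints per stage, the Riccati factorization of one such system takes $O(Nn^3)$ operations, or about $Nn^{9/4}$ with the fastest known matrix multiplication. We show that the entire constrained problem can be solved with a smaller power of $n$, provided that the stage matrices are time-invariant or sparse and the horizon exceeds a suitable power of $n$. For every $\eta>0$, a deterministic method reaches accuracy $\varepsilon$ in the cost and the constraints with $\tilde O(Nn^{17/8+\eta}\log(\Gamma/\varepsilon))$ operations, where $\Gamma$ bounds the data and a solution. The best previous exponent known to us is $21/8$. For sparse stages and $N\ge n^2$, we obtain the exponent $5/2$ without fast matrix multiplication. The state matrix may be singular. The method replaces Riccati matrices by transfer matrices of the two-point boundary-value problem, and uses an energy identity to decide where work is needed. All counts are in exact real arithmetic; floating-point stability is not claimed.

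*Key words:* Predictive control, Optimal control, Interior-point methods, Shooting methods, Computational complexity.

## 1 Introduction

The online cost of Model Predictive Control (MPC) is dominated by a structured quadratic program. Rao et al. (1998) showed that each Newton system of an interior-point method (IPM) for this program can be factorized by a Riccati recursion in $O(Nn^3)$ operations. This recursion and its block Cholesky relative underlie many fast solvers (Wang and Boyd, 2010; Frison and Diehl, 2020). Yang et al. (2025) use time invariance to make it cheaper through a change of coordinates.

A second line of research reduces the total cost over all iterations. Dong et al. (2021) solve linear programs with $M$ variables and treewidth $\tau$ in $\tilde O(M\tau^2)$ operations per digit. Gu and Song (2022) improve this to $\tilde O(M\tau^{(\omega+1)/2})$, where $\omega$ is the exponent of matrix multiplication, and Gu et al. (2023) treat quadratic programs. For MPC, $M=Nn$ and $\tau=O(n)$. The usual target in this literature is the cost of one factorization, which Jiang et al. (2026) attain for dense linear programs.

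Poupard et al. (2020) avoid the Riccati recursion altogether. They precondition the Hamiltonian form of the Newton system by a forward sweep. For a nonsingular state matrix and in exact arithmetic, they prove that GMRES then terminates within $n_x+1$ iterations, where $n_x$ is the number of states. For a dense plant these iterations still cost $O(Nn^3)$ in total. It is therefore natural to ask whether the Hamiltonian form can give a lower order of complexity than the Riccati recursion.

We show that it can. A Hamiltonian sweep multiplies only by the original stage matrices and by diagonal matrices. It thus preserves time invariance and sparsity, both of which the Riccati recursion destroys. For these two classes of plants and long horizons, the gain is large enough to pay for the complete constrained solve. The table lists operation counts, omitting logarithms and arbitrarily small powers of $n$.

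| Task | Classical products | Fastest known products |
|---|---|---|
| One Riccati factorization | $Nn^3$ | $Nn^{9/4}$ |
| Complete solve, treewidth methods | $Nn^3$ | $Nn^{21/8}$ |
| Complete solve, Theorem 2.2 (long horizon) | $Nn^{5/2}$ (sparse) | $Nn^{17/8}$ (time-invariant or sparse) |

The first two rows also cover dense time-varying plants, which our result does not.

Several ingredients come from earlier work. Marching methods for boundary-value problems are classical (Bank and Rose, 1977). Our regularization is modelled on the shift that Poupard et al. (2020, Sect. 8) propose for singular plants. The outer iteration is the robust IPM of Cohen et al. (2021) and van den Brand (2020), with the dyadic update rule described by Lee and Vempala (2021). Storing the iterate implicitly on a tree follows Dong et al. (2021). Our contributions are simultaneous shooting, an exact boundary test that replaces their random sketches, and the update scheme for transfer matrices.

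In Section 2 we formulate the problem and state the main result. Section 3 treats a single Hamiltonian system. Section 4 gives a regularization that covers singular plants, and Section 5 presents the outer iteration. Section 6 decomposes its Newton step. Sections 7 and 8 show how to maintain the iterate and the transfer matrices. Section 9 completes the operation count and applies it to sparse linear programs.

## 2 MPC formulation

### 2.1 Problem formulation

We consider the problem

$$
\begin{aligned}
\min\quad &\tfrac12x_N^\top Px_N+\tfrac12\sum_{k=0}^{N-1}\left(x_k^\top Qx_k+u_k^\top Ru_k\right)\\
\text{s.t.}\quad &x_{k+1}=Ax_k+Bu_k,\quad x_0\text{ given},\\
&C_xx_k+C_uu_k\le d_k,\quad C_fx_N\le d_N,
\end{aligned}\tag{1}
$$

with $P,Q,R\succeq0$. Let $n$ bound both $n_x+n_u$ and the number of inequalities per stage. After padding with zeros and renumbering the stages as $1,\dots,N$, problem (1) is an instance of

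$$
\min\ f(\theta)=\tfrac12\theta^\top\mathscr H\theta+g^\top\theta
\quad\text{s.t.}\quad \mathscr F\theta=b,\quad \mathscr C\theta\le d. \tag{2}
$$

Here $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^M$ and $M=Nn$. The matrices $\mathscr H\succeq0$ and $\mathscr C$ are block diagonal, with blocks $H_k$ and $C_k$, and $\mathscr F$ is block lower bidiagonal. All blocks are $n\times n$. By further padding, $n$ and $N$ are powers of two.

We call (2) *time-invariant* if its blocks take $O(1)$ distinct values, which may be dense. We call it *sparse* if every block has $O(n)$ nonzeros, in which case the blocks may vary with $k$. The vectors $g,b,d$ are arbitrary.

We assume that (2) has a minimizer $\theta^*$, and that a known number $\Gamma\ge1$ bounds $\|\theta^*\|_\infty$ and the moduli of all data entries. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a vector with

$$
f(\theta)\le f(\theta^*)+\varepsilon,\qquad \|\mathscr F\theta-b\|_\infty\le\varepsilon,\qquad \mathscr C\theta\le d+\varepsilon\mathbf 1 .
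$$

### 2.2 Cost of matrix products

An operation is an exact real addition, subtraction, multiplication, division, comparison or square root. The notation $\tilde O$ hides powers of $\log N$, and constants may depend on $\eta$. Unmarked norms are Euclidean.

Let $\omega(\kappa)$ be the exponent of matrix multiplication with dimensions $n,n,n^\kappa$, in any order. Put $\omega=\omega(1)$ and $\alpha=\sup\{\kappa:\omega(\kappa)=2\}$. The function $\omega(\kappa)$ is convex, and $\omega(\kappa)-\kappa\to1$ as $\kappa\to\infty$ (Lotti and Romani, 1983). The bound $\omega\le9/4$ of OpenAI (2026) has been extended to

$$
\alpha\ge\tfrac12,\qquad \omega(\kappa)\le\kappa+1+\frac1{4\kappa}\quad(\kappa\ge1); \tag{3}
$$

see Uznański (2026) and, for arbitrary fields, Amanov et al. (2026, Theorem 1.2). Define

$$
\bar\omega=\max\{\omega,(5-\alpha)/2\}\le\tfrac94,\qquad W(r)=n^\eta\left(n^2+n^{\bar\omega-1/2}\sqrt r\right).
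$$

A *stage product* is the product of a vector with a block of $\mathscr H$, $\mathscr F$ or $\mathscr C$, or with its transpose.

**Lemma 2.1** *Let $\eta>0$ and $1\le r=O(n)$.*

*(a) A matrix product with dimensions $O(n),O(n),r$ costs $O(W(r))$. Given $U,V$ of size $O(n)\times r$, a factorization of $UV^\top$ whose inner dimension equals its rank can be found at the same cost.*

*(b) Any $p$ simultaneous stage products cost $O(np)$ in the sparse case. They cost $O(n^{1+\eta}(p+n^\kappa))$ in the time-invariant case, where $\kappa=\lceil1/\eta\rceil$.*

*With classical products, (a) holds with $\bar\omega=3$ and $\eta=0$.*

**Proof.** The line $\kappa\mapsto\bar\omega-(1-\kappa)/2$ is at least $2$ at $\alpha$ and at least $\omega$ at $1$. By convexity, $\omega(\kappa)\le\max\{2,\bar\omega-(1-\kappa)/2\}$ on $[0,1]$. Rounding $\log_nr$ to a finite grid makes the resulting bound uniform in $r$.

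A rank factorization of an $O(n)\times r$ matrix costs $O(nr^{\omega-1+\eta})=O(W(r))$ (Ibarra et al., 1982). Factor $U=U_1R_1$ and $V=V_1R_2$ in this way, and then factor $R_1R_2^\top$. This proves (a). Classically, all these tasks cost $O(n^2r)=O(n^{5/2}\sqrt r)$.

The sparse case of (b) is immediate. In the time-invariant case, group the vectors by their matrix and apply (3) to batches of $n^\kappa$ vectors. □

### 2.3 Main result

**Theorem 2.2** *Let $\eta>0$, and let (2) satisfy the assumptions of Section 2.1. Suppose that it is time-invariant with $N\ge n^{2\lceil1/\eta\rceil+1}$, or sparse with $N\ge n^2$. Then a deterministic algorithm computes an $\varepsilon$-solution in*

$$
\tilde O\!\left(Nn^{1+\bar\omega/2+\eta}\log(\Gamma/\varepsilon)\right)
$$

*exact operations, where $1+\bar\omega/2\le17/8$. In the sparse case, classical matrix products give $\tilde O(Nn^{5/2}\log(\Gamma/\varepsilon))$.*

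**Remark 2.3** *The improvement over the Riccati count does not depend on the recent bounds (3). The estimates $\omega<2.372$ and $\alpha>0.321$ of Vassilevska Williams et al. (2024) give $1+\bar\omega/2<2.186$. The limit of Lotti and Romani (1983) then supplies Lemma 2.1(b) with a larger $\kappa$, and hence a longer minimum horizon.*

## 3 Simultaneous shooting for the Hamiltonian system

We first illustrate the source of the gain. Suppose in this section that $A$ is nonsingular and $R$ is diagonal and positive definite. Suppose also that the inequalities in (1) consist of input bounds and polyhedral state constraints. The Newton system then has the Hamiltonian form (Poupard et al., 2020, Sect. 3)

$$
\begin{aligned}
\Delta\lambda_{k+1}&=A^{-\top}(\Delta\lambda_k-Q_k\Delta x_k-b^x_k),\\
\Delta x_{k+1}&=A\Delta x_k-BR_k^{-1}B^\top\Delta\lambda_{k+1}+b^\lambda_k,
\end{aligned}\tag{4}
$$

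with $\Delta x_0$ given and $\Delta\lambda_N=P_N\Delta x_N+b_N^x$. Here $Q_k=Q+C_x^\top D_kC_x$, and the matrices $D_k$ and $R_k$ are positive and diagonal. Apart from these diagonals, every stage uses the same matrices. Sweeps through different parts of the horizon can therefore share their products.

**Theorem 3.1** *Under these assumptions, let $\kappa\ge1$, $\eta>0$ and $N\ge n^\kappa$. Then (4) can be solved exactly in $O(Nn^{2+1/(4\kappa)+\eta})$ operations.*

**Proof.** Divide the horizon into $O(N/n)$ segments of at most $n$ stages. The affine map across a segment is obtained by propagating $2n_x+1$ vectors through (4). Doing this for all segments together takes $n$ rounds. Each round consists of diagonal scalings and $O(1)$ products of a fixed matrix with $O(N)$ vectors. By (3), a round costs $O(Nn^{1+1/(4\kappa)+\eta})$.

Composing the segment maps costs $O((N/n)n^3)$. The boundary conditions then give an $n_x\times n_x$ system for $\Delta\lambda_0$, which is nonsingular because the Newton system is. Solving it and performing one ordinary sweep costs $O(n^3+Nn^2)$. □

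Repeating this computation in each of $\tilde O(\sqrt{Nn})$ iterations would be too expensive. The following sections remove that repetition, together with the restrictions on $A$, $R$ and the constraints.

## 4 A formulation that allows singular dynamics

Shooting requires the outermost block diagonal of the system to be easily invertible. We arrange for it to be a multiple of the identity. Set

$$
\sigma=\frac{\varepsilon}{5M\Gamma^2},\qquad \rho=\frac{8M^2\Gamma^4}{\varepsilon^3}.
$$

Extend $\theta$ and the data by zero outside the stages $1,\dots,N$. For $j=1,\dots,N+2$, define the symmetric matrix $K^{(j)}\succeq0$ by

$$
\theta^\top K^{(j)}\theta=\theta_j^\top H_j\theta_j+\rho\|(\mathscr F\theta)_j\|^2+\sigma\|\theta_j\|^2+\sigma\|\theta_j+\theta_{j-2}\|^2. \tag{5}
$$

This form involves only the stages $j-2,j-1,j$. The sum $K=\sum_jK^{(j)}\succeq\sigma I$ is block pentadiagonal, with outermost blocks $\sigma I$. The terms of (5) containing $\sigma$ sum to a value between $\sigma\|\theta\|^2$ and $5\sigma\|\theta\|^2$.

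With $\hat g=g-\rho\mathscr F^\top b$, we minimize

$$
\varphi(\theta)=\tfrac12\theta^\top K\theta+\hat g^\top\theta+\tfrac\rho2\|b\|^2+\rho\sum_i\max\{(\mathscr C\theta-d)_i,0\}.
$$

An *interior point* is a tuple $(\theta,y,s^-,s^+)$ satisfying

$$
\begin{gathered}
K\theta+\hat g+\mathscr C^\top y=0,\qquad \mathscr C\theta-d=s^+-s^-,\\
a=(a^-,a^+):=(y,\rho\mathbf 1-y)>0,\qquad s:=(s^-,s^+)>0 .
\end{gathered}\tag{6}
$$

There are $m=2M$ complementary pairs $(a_j,s_j)$, two for each inequality.

**Lemma 4.1** *If an interior point has $a^\top s\le\varepsilon/2$, then $\theta$ is an $\varepsilon$-solution of (2).*

**Proof.** Let $L$ be the function obtained from $\varphi$ by replacing its last term with $y^\top(\mathscr C\theta-d)$. Then $L\le\varphi$ everywhere, and $\theta$ minimizes $L$ by (6). Writing $t=s^+-s^-$, we have $\max\{t_i,0\}\le s_i^+$. Hence

$$
\varphi(\theta)-L(\theta)\le\sum_i\left(\rho s_i^+-y_it_i\right)=a^\top s .
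$$

It follows that $\varphi(\theta)\le\varphi(\theta^*)+\varepsilon/2\le f(\theta^*)+\varepsilon$. Since $f\le\varphi$, the cost is as required.

Next, $f(\theta)+\frac\sigma2\|\theta\|^2\ge-\|g\|^2/(2\sigma)$ and $f(\theta^*)\le2M^2\Gamma^3$. Therefore

$$
\tfrac\rho2\|\mathscr F\theta-b\|^2+\rho\sum_i\max\{t_i,0\}
\le2M^2\Gamma^3+\varepsilon+\frac{\|g\|^2}{2\sigma}\le\frac{4M^2\Gamma^4}{\varepsilon}=\frac{\rho\varepsilon^2}2 .
$$

This gives both constraint bounds. □

## 5 Interior-point iteration with approximate weights

We adapt the robust IPM to (6) and include the proof for completeness. Let

$$
\nu=8\lceil\log_2(4m)\rceil,\qquad \delta=\frac1{64\nu},\qquad \beta=\frac{\delta}{32\sqrt m}.
$$

For $\mu>0$, put $v_j=\ln(a_js_j/\mu)$. An interior point is *centered* if

$$
\Psi(v)=\sum_j\cosh(\nu v_j)\le2m .
$$

This implies $|v_j|\le1/8$ for all $j$.

The step is computed from *reference values* $\bar a,\bar s,\bar\mu$. They are *valid* if each differs from its true value by at most $\delta$ in logarithm. Put $\bar v_j=\ln(\bar a_j\bar s_j/\bar\mu)$ and $\bar q_j=\sinh(\nu\bar v_j)$. As $\nu$ is an integer, $\bar q_j$ is a rational function of the reference values. With componentwise division, the step is defined by

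$$
\begin{gathered}
K\Delta\theta+\mathscr C^\top\Delta y=0,\qquad \mathscr C\Delta\theta=\Delta s^+-\Delta s^-,\\
\xi+\zeta=\chi\bar q,\qquad \xi=\Delta a/\bar a,\quad \zeta=\Delta s/\bar s,
\end{gathered}\tag{7}
$$

where $\Delta a=(\Delta y,-\Delta y)$ and $\chi=-\delta/\|\bar q\|$. We take $\chi=0$ if $\bar q=0$. Section 6.1 shows that (7) has a unique solution.

**Lemma 5.1** *Suppose that the current point is centered for $\mu$ and the reference values are valid. Then the step (7) gives an interior point that is centered for $(1-\beta)\mu$.*

**Proof.** The first two equations of (7) give $\Delta a^\top\Delta s=\Delta\theta^\top K\Delta\theta$. Since $|\bar v_j|\le1/8+3\delta\le1/4$,

$$
\sum_j\bar a_j\bar s_j(\xi_j^2+\zeta_j^2)+2\Delta\theta^\top K\Delta\theta
=\chi^2\sum_j\bar a_j\bar s_j\bar q_j^2\le e^{1/4}\bar\mu\delta^2 . \tag{8}
$$

Thus $\|\xi\|^2+\|\zeta\|^2\le2\delta^2$, and the new point is interior.

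We have $|\ln(1+\xi_j\bar a_j/a_j)-\xi_j|\le5\delta|\xi_j|$, and similarly for $\zeta_j$. The change of $v$ therefore satisfies

$$
\|\Delta v-\chi\bar q\|\le10\delta^2+2\beta\sqrt m\le\delta/8 .
$$

In particular, $\|\Delta v\|\le2\delta$. Let $q=\sinh(\nu v)$. Since $|\bar v_j-v_j|\le3\delta$,

$$
\|\bar q-q\|\le(e^{3\nu\delta}-1)\|\cosh(\nu v)\|\le(\|q\|+\sqrt m)/16 .
$$

Also $\chi q^\top\bar q\le-\delta\|q\|+2\delta\|\bar q-q\|$. Taylor's theorem now gives

$$
\Psi(v+\Delta v)-\Psi(v)\le\nu q^\top\Delta v+\nu^2(1+\|q\|)\|\Delta v\|^2\le\nu\delta\left(\frac{\sqrt m}4-\frac{\|q\|}2\right).
$$

If $\|q\|\ge\sqrt m/2$, the potential does not increase. Otherwise $\Psi(v)\le m+\sqrt m\|q\|\le3m/2$, and the increase is less than $m/2$. □

We start at the middle of the multiplier box, in the manner of Wu and Braatz (2023). Set

$$
y=\tfrac\rho2\mathbf 1,\quad \theta=-K^{-1}(\hat g+\mathscr C^\top y),\quad s^\pm=\varsigma\mathbf 1\pm t/2,\quad \mu=\rho\varsigma/2, \tag{9}
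$$

where $t=\mathscr C\theta-d$ and $\varsigma=\nu(1+\|t\|_\infty)$. Then $|\nu v_j|\le1$, so the point is centered. Because $K\succeq\sigma I$, this value of $\mu$ is bounded by a polynomial in $M\Gamma/\varepsilon$. We stop when $\mu\le\varepsilon/(4m)$, at which point Lemma 4.1 applies.

The iterations are grouped into *phases* of $J=\lfloor16\sqrt m\rfloor$ steps. At the start of a phase, all reference values are set to their true values. During a phase, $\ln\mu$ falls by an amount between $\delta/4$ and $\delta$. Hence $\bar\mu$ can be held fixed within a phase, and there are $\tilde O(\log(\Gamma/\varepsilon))$ phases. It remains to implement one phase.

## 6 Decomposition of the Newton step

### 6.1 Transfer matrices

Eliminating $\Delta s$ from (7) gives $\Delta y=D\mathscr C\Delta\theta-\chi e$, where $D$ is diagonal and

$$
D_i=\left(\frac{\bar s_i^+}{\bar a_i^+}+\frac{\bar s_i^-}{\bar a_i^-}\right)^{-1},\qquad
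e_i=D_i\left(\bar s_i^+\bar q_i^+-\bar s_i^-\bar q_i^-\right).
$$

The remaining system is positive definite:

$$
(K+\mathscr C^\top D\mathscr C)\Delta\theta=\chi\,\mathscr C^\top e . \tag{10}
$$

Now regard the blocks with indices $-1,0,N+1,N+2$ in (5) as variables, to be set to zero by boundary conditions. Block row $k$ of (10) contains $\Delta\theta_{k+2}$ only through the term $\sigma\Delta\theta_{k+2}$. It is therefore a recursion

$$
z_{k+1}=\Phi_kz_k,\qquad z_k=(\Delta\theta_{k-2},\Delta\theta_{k-1},\Delta\theta_k,\Delta\theta_{k+1},\chi)\in\mathbb R^{4n+1}. \tag{11}
$$

A *shooting step* is one application of $\Phi_k$ or $\Phi_k^\top$ to a vector. It takes $O(1)$ stage products and $O(n)$ further operations.

For an interval $I=\{k,\dots,l-1\}$, the *transfer matrix* is $T_I=\Phi_{l-1}\cdots\Phi_k$. Given the transfer matrix of the whole horizon, the boundary conditions form a $2n\times2n$ system for $\Delta\theta_1,\Delta\theta_2$. It is nonsingular because (10) is.

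**Lemma 6.1** *If the reference values of at most $r$ inequalities in $I$ change, then $T_I$ changes by a matrix of rank at most $r$. Factors of inner dimension at most $r$ can be computed at the cost of $O(r|I|)$ shooting steps, arranged in at most $|I|$ simultaneous rounds.*

**Proof.** Changing one pair $(D_i,e_i)$ changes one matrix $\Phi_j$ by an explicit term of rank at most one. Moreover,

$$
T_I^{\rm new}-T_I^{\rm old}=\sum_{j\in I}\Phi_{l-1}^{\rm new}\cdots\Phi_{j+1}^{\rm new}\left(\Phi_j^{\rm new}-\Phi_j^{\rm old}\right)\Phi_{j-1}^{\rm old}\cdots\Phi_k^{\rm old}.
$$

For each rank-one term, propagate its column forwards and its row backwards. These propagations are independent of each other. □

### 6.2 Energy identity

Any entry vector $z_k=z$ generates, through (11), increments that satisfy the equations of (7) belonging to $I$. We call them the *displacement generated by $z$*. Define a seminorm by

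$$
\bar\mu\|z\|_I^2=\sum_{\text{pairs }j\text{ in }I}\bar a_j\bar s_j(\xi_j^2+\zeta_j^2)+2\sum_{j\in I}\Delta\theta^\top K^{(j)}\Delta\theta .
$$

If $I$ consists of $I'$ followed by $I''$, then

$$
\|z\|_I^2=\|z\|_{I'}^2+\|T_{I'}z\|_{I''}^2 . \tag{12}
$$

By (8), an actual step has seminorm at most $2\delta$ on the whole horizon.

A discrete Green identity lets us evaluate this seminorm from the two ends of $I$. Let $\Pi_k$ retain the blocks with index less than $k$, and put

$$
\pi_k=\Delta\theta^\top\Pi_k\left(K^{(k)}+K^{(k+1)}\right)\Delta\theta,\qquad
S_I=\sum_{\text{pairs }j\text{ in }I}\bar a_j\bar s_j\bar q_j^2 .
$$

The form $\pi_k$ involves only the stages $k-2,\dots,k+1$, so it is a function of $z_k$.

**Lemma 6.2** *For $I=\{k,\dots,l-1\}$ and any $z$ with last component $\chi$,*

$$
\bar\mu\|z\|_I^2=\chi^2S_I+2\pi_k(z)-2\pi_l(T_Iz). \tag{13}
$$

*Given $T_I$ and $S_I$, the seminorm can thus be evaluated in $O(n^2)$ operations.*

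**Proof.** Only $K^{(j)}$, $K^{(j+1)}$ and $K^{(j+2)}$ contribute to block row $j$ of $K$. Expanding the definitions gives

$$
\Delta\theta_j^\top(K\Delta\theta)_j=\Delta\theta^\top K^{(j)}\Delta\theta+\pi_{j+1}-\pi_j .
$$

By the first two equations of (7), the left side is the sum of $\Delta a\,\Delta s$ over the pairs of stage $j$. Now square the equation $\xi+\zeta=\chi\bar q$, weight it by $\bar a\bar s$, and sum over $I$. The terms $\pi_j$ telescope, which gives (13). □

## 7 Lazy propagation of the step

### 7.1 Algorithm

We use the binary tree of dyadic intervals of the horizon, and call the intervals of length $n$ *segments*. There are $h=1+\log_2(N/n)$ levels from the root to the segments. Put

$$
\delta'=\frac{\delta}{16h},\qquad h'=1+\lceil\log_2J\rceil .
$$

Each interval with $|I|\ge n$ stores $T_I$, $S_I$ and a pending entry vector $p_I$, initially zero. Each segment stores a possibly outdated copy of its part of the iterate. A step is passed down the tree only where its accumulated effect is significant.

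**Algorithm 1** One interior-point iteration

1. Compute $\chi$, solve the boundary system for $z_1$, and add $z_1$ to $p_{\rm root}$.
2. Examine the root. To *examine* $I$, evaluate $\|p_I\|_I$ by (13). If it exceeds $\delta'$, *open* $I$ as follows.
   - If $|I|>n$, add $p_I$ to $p_{I'}$ and $T_{I'}p_I$ to $p_{I''}$, where $I',I''$ are its halves. Set $p_I=0$ and examine both halves.
   - If $|I|=n$, mark $I$ for a refresh.
3. *Refresh* every marked segment: add the displacement generated by $p_I$ to its stored iterate, and set $p_I=0$.
4. Consider each segment just refreshed, and let this be its $i$th refresh in the phase. *Reset* an inequality if, for some $2^j$ dividing $i$, one of its four variables $a^\pm,s^\pm$ differs by a factor greater than $1+\delta/(4h')$ from its value at refresh $i-2^j$. A reset copies all four variables to their reference values. Refresh $0$ is the start of the phase.
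5. Update $\|\bar q\|^2$ and the affected sums $S_I$. Call `update`(root) from Algorithm 2, and replace $\mu$ by $(1-\beta)\mu$.

At the end of a phase we open every interval of length at least $n$, which makes the iterate explicit. In this section we assume that step 5 keeps $T_I$ current for $|I|\ge n$. Lemma 8.1 proves this.

### 7.2 Correctness and number of updates

**Lemma 7.1** *Algorithm 1 represents the iterates of Section 5 exactly and keeps the reference values valid. In one phase it makes $\tilde O(N)$ openings, and*

$$
\sum_{\text{refreshes}}\sqrt{\text{number of resets at that refresh}}=\tilde O(N). \tag{14}
$$

**Proof.** We argue by induction over the iterations, using Lemma 5.1 at each step.

*Representation.* A reset in $I$ occurs only after $I$ and all its ancestors have been opened in the same iteration. Their pending vectors are then zero. Thus no reset alters the displacement generated by a pending vector. By linearity, the true iterate on a segment is the stored one plus the displacements pending at the $h$ intervals that contain it.

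*Validity.* After every iteration, $\|p_I\|_I\le\delta'$ for all $I$. Each reference pair was copied from a centered point of the current phase, so $\bar a_j\bar s_j/\bar\mu\ge e^{-1/4}$. Hence the true and stored values of $a_j$ differ by at most $e^{1/8}h\delta'\bar a_j\le\delta\bar a_j/8$. The same holds for $s_j$.

Suppose that an inequality was last reset at refresh $i_0$, and that the latest refresh is $i$. The range $(i_0,i]$ is a union of at most $2h'$ dyadic ranges, none of which triggered a reset. Its stored and reference values therefore differ by at most $\delta/2$ in logarithm. Together, the two estimates give validity.

*Openings.* When $I$ is opened, $p_I$ is the sum of the entry vectors at $I$ of all steps since its previous opening. The reference values in $I$ were constant during that period. By the triangle inequality, the seminorms of these steps on $I$ sum to more than $\delta'$.

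By (12) and the Cauchy–Schwarz inequality, the seminorms of one step on the $N/\ell$ intervals of length $\ell$ sum to at most $2\delta\sqrt{N/\ell}$. The number of openings at that level is therefore at most

$$
\frac{2\delta J}{\delta'}\sqrt{N/\ell}=O\!\left(hN\sqrt{n/\ell}\right).
$$

Summing over $\ell\ge n$ gives $\tilde O(N)$. The end of the phase adds $O(N/n)$ openings.

*Resets.* The displacement added at a refresh has seminorm at most $h\delta'+2\delta\le3\delta$. So the vector $(\ln a,\ln s)$ of a segment moves by at most $5\delta$ in Euclidean norm between consecutive refreshes. A variable that triggers a reset has moved by at least $\delta/(8h')$ in logarithm. The number $r_i$ of resets at refresh $i$ therefore satisfies

$$
r_i\le\sum_{2^j\mid i}(40h'2^j)^2 .
$$

Hence $\sum_{i\le i_1}\sqrt{r_i}\le40h'^2i_1$ for every $i_1\le J$. Summing over the segments and using the bound on openings proves (14). □

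## 8 Updating the transfer matrices

### 8.1 Algorithm

There are two ways to update a transfer matrix. Shooting is cheap when there are few changes or the interval is short. Multiplying the matrices of the two halves is cheaper otherwise. We combine the two, and allow the matrices of short intervals to remain outdated until they are needed.

Let $L_0\le n$ be a power of two within a factor of two of $n^{\bar\omega-2}$, and extend the tree down to length $L_0$. Each interval stores:

- the matrix $T_I$ as of its last update;
- the number $r_I$ of resets in $I$ since that update, counted with multiplicity;
- if $|I|\le n$, the values of $D$ and $e$ in $I$ at that update;
- if $|I|>L_0$, factors of the discrepancy $E_I=T_I-T_{I''}T_{I'}$ between the stored matrices.

At the start of a phase, all matrices are current and all discrepancies are zero.

**Algorithm 2** The function `update`$(I)$

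1. If $r_I=0$, return the zero change.
2. If $|I|=L_0$ or $r_I|I|\le n$, *shoot*:
   - If $r_I<n$, obtain the change of $T_I$ from Lemma 6.1. Otherwise recompute its $4n+1$ columns by (11) and factor the change.
   - If $|I|>L_0$, append the factors to those of $E_I$.
3. Otherwise, *merge*:
   - Put $\hat r=r_{I'}+r_{I''}$, and call `update` on both halves.
   - If $\hat r<n$, use the returned factors to form factors of
   $$
   T_I^{\rm new}-T_I^{\rm old}=(T_{I''}^{\rm new}-T_{I''}^{\rm old})T_{I'}^{\rm new}+T_{I''}^{\rm old}(T_{I'}^{\rm new}-T_{I'}^{\rm old})-E_I. \tag{15}
   $$
   - If $\hat r\ge n$, compute $T_{I''}^{\rm new}T_{I'}^{\rm new}-T_I^{\rm old}$ directly.
   - Set $E_I=0$.
4. Update $T_I$ and the stored values of $D,e$, and set $r_I=0$. Return a rank factorization of the change of $T_I$.

### 8.2 Cost

**Lemma 8.1** *After `update`(root), every $T_I$ with $|I|\ge n$ is current. During one phase, Algorithm 2 uses*

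$$
\tilde O\!\left(Nn\sqrt{L_0}\right)\ \text{shooting steps}\quad\text{and}\quad
\tilde O\!\left(Nn^\eta\left(n^2+n^{\bar\omega}/\sqrt{L_0}\right)\right)\ \text{further operations}.
$$

**Proof.** By induction on $|I|$, a call makes $T_I$ current. When $|I|>n$, every call with $r_I>0$ merges. The calls therefore reach all changed intervals of length at least $n$, which proves the first claim.

*One call.* By Lemma 6.1, the returned factors have inner dimension at most $\min\{r_I,4n+1\}$. The halves of $I$ are updated only when $I$ merges. Thus $\hat r$ is the number of resets in $I$ since its previous merge, and $\hat r\ge r_I$. The factors of $E_I$ have inner dimension at most $\hat r$, so those in (15) have inner dimension at most $2\hat r$.

By Lemma 2.1(a), a merge with $\hat r<n$ costs $O(W(\hat r))$, excluding its recursive calls. If $\hat r\ge n$, the direct computation costs $O(W(n))=O(W(\hat r))$. Likewise, a call that shoots costs $O(W(r_I))$ in addition to its shooting steps.

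*Summation.* Let $r(I,t)$ be the number of resets in $I$ at iteration $t$, and put

$$
Z_\ell=\sum_{|I|=\ell}\ \sum_t\sqrt{r(I,t)} .
$$

From (14) we obtain

$$
Z_\ell=\tilde O\!\left(N\max\{1,\sqrt{n/\ell}\}\right). \tag{16}
$$

For $\ell\ge n$, this follows from subadditivity of the square root. For $\ell<n$, it follows from the Cauchy–Schwarz inequality over the $n/\ell$ intervals in a segment.

By subadditivity again, $Z_\ell$ bounds the sum of $\sqrt{r_I}$ over all calls at length $\ell$. It also bounds the sum of $\sqrt{\hat r}$ over all merges at that length.

Every merge has $\hat r\ge\max\{1,n/\ell\}$. By (16), there are only $\tilde O(N)$ merges at each level. Every call is made by a merge or is one of the $J=O(N)$ calls at the root, so there are $\tilde O(N)$ calls in total. Summing $W$ over them gives

$$
n^\eta\Big(n^2\,\tilde O(N)+n^{\bar\omega-1/2}\sum_\ell O(Z_\ell)\Big)=\tilde O\!\left(Nn^\eta\left(n^2+n^{\bar\omega}/\sqrt{L_0}\right)\right).
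$$

*Shooting steps.* A call that shoots with $|I|>L_0$ uses $O(r_I|I|)=O(n)$ steps, giving $\tilde O(Nn)$ in total. A call with $|I|=L_0$ uses $O(L_0\min\{r_I,n\})=O(L_0\sqrt{nr_I})$ steps. These calls use $O(L_0\sqrt n\,Z_{L_0})=\tilde O(Nn\sqrt{L_0})$ steps in total. □

## 9 Complexity of the complete solver

### 9.1 Proof of Theorem 2.2

Correctness follows from Lemmas 4.1, 5.1, 7.1 and 8.1. We count the operations in one phase.

*Setup.* Building the shortest transfer matrices takes $O(Nn)$ shooting steps in $L_0$ rounds. The remaining matrices take $O(N/L_0)$ dense products, which cost $O(Nn^{2+\eta})$. The system in (9) is solved in the same way, with $D=0$ and its own right-hand side in (10).

*Propagation.* An opening costs $O(n^2)$, including the examination of both halves. A refresh takes $n$ shooting steps, and $\tilde O(n^2)$ operations for the resets, counters and sums. By Lemma 7.1, the totals are $\tilde O(Nn)$ shooting steps and $\tilde O(Nn^2)$ operations.

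*Root.* The boundary systems and root examinations cost $O(Jn^{\bar\omega+\eta})$. This is $O(Nn^{1+\bar\omega/2+\eta})$, because $N\ge n^2\ge n^{\bar\omega-1}$.

*Shooting.* In the sparse case, each shooting step costs $O(n)$. In the time-invariant case, the steps must be batched. The refreshes of one iteration are independent and run together in $n$ rounds. The calls of Algorithm 2 that shoot are determined by the counters alone, and their propagations use only old and new values of $D$ and $e$. They too can run together in at most $n$ rounds, before any merge is evaluated.

By Lemma 2.1(b), each step then costs $O(n^{1+\eta})$. The total overhead is

$$
O(Jn\cdot n^{1+\eta+\kappa})=O(\sqrt N\,n^{\kappa+5/2+\eta}),
$$

which is $O(Nn^{2+\eta})$ when $N\ge n^{2\kappa+1}$.

Combining these counts with Lemma 8.1, a phase costs

$$
\tilde O\!\left(Nn^\eta\left(n^2\sqrt{L_0}+\frac{n^{\bar\omega}}{\sqrt{L_0}}\right)\right)=\tilde O\!\left(Nn^{1+\bar\omega/2+\eta}\right).
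$$

There are $\tilde O(\log(\Gamma/\varepsilon))$ phases. For sparse problems with classical products, the same proof applies with $\bar\omega=3$ and $\eta=0$. □

**Remark 9.1** *The entries of $T_I$ can grow exponentially with $|I|$, and (13) and (15) may involve severe cancellation. Theorem 2.2 is an arithmetic bound, like the termination theorem of Poupard et al. (2020). It does not bound bit operations or rounding errors. The fast matrix products also have very large constants.*

### 9.2 Sparse linear programs

The sparse case applies beyond control. Consider

$$
\min\ g^\top x\quad\text{s.t.}\quad \mathscr Ax=b,\quad x\ge0, \tag{17}
$$

where $\mathscr A$ has $S$ nonzeros and no zero row or column. Its bipartite graph joins row $i$ to column $j$ when $\mathscr A_{ij}\ne0$.

**Corollary 9.2** *Suppose that a path decomposition of this graph is given, with $O(S)$ bags of size at most $\tau$, and that $S\ge\tau^3$. Let $\Gamma\ge1$ bound the entries of the data and of an optimal solution. Then an $\varepsilon$-solution of (17) can be computed in $\tilde O(S\tau^{9/8+\eta}\log(\Gamma/\varepsilon))$ exact operations.*

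**Proof.** Assign every nonzero to a bag containing its row and column. Order the nonzeros by their bags, and cut the list into $N=\lceil S/\tau\rceil$ groups of at most $\tau$ elements. Call a row or column *live* at stage $k$ if it occurs in some group of index at most $k$ and in some group of index at least $k$. At most $2\tau$ live rows and columns occur in group $k$ itself. All the others belong to the bag of any nonzero in that group, so at most $3\tau$ are live.

Give stage $k$ a copy of every live variable and a partial sum for every live row. Equate consecutive copies, update the partial sums with the nonzeros of group $k$, and set each final sum equal to its entry of $b$. Place the cost and the sign constraint on the first copy of each variable.

This is a sparse instance of (2) with $n=O(\tau)$ and a minimizer bounded by $S\Gamma^2$. Padding $N$ by a constant factor ensures $N\ge n^2$. Solve the instance to accuracy $\varepsilon'=\varepsilon/(3S^2\Gamma)$ and return the first copies. Each copy differs from the first by at most $N\varepsilon'$. Each residual of (17) is therefore at most $(N+1+S\Gamma N)\varepsilon'\le\varepsilon$. Theorem 2.2 gives the count. □

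When $S$ is proportional to the number of variables, the corresponding exponent of $\tau$ in Gu and Song (2022) is $13/8$, using $\omega\le9/4$.

## 10 Conclusion

We have shown that the boundary-value structure of MPC leads to a lower arithmetic count than the Riccati recursion for long horizons. For a time-invariant plant with nonsingular state matrix, diagonal input weight, input bounds and polyhedral state constraints, the exponent of $n$ for one exact Newton step approaches $2$. For every time-invariant or sparse problem of the form (2) with a bounded minimizer and a sufficiently long horizon, the complete solve has exponent at most $17/8+\eta$. The best known exponent for a single Riccati factorization is $9/4$.

Two questions remain. The first is whether the complete solve can also reach exponent $2$. The second is whether a comparable bound holds in finite precision. Kelner (2026) has obtained a bit-complexity counterpart of the exact-arithmetic Krylov bound for sparse linear systems, and a similar result for shooting would be a significant next step.

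## References

A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

R. E. Bank and D. J. Rose. Marching algorithms for elliptic boundary value problems. I: The constant coefficient case. *SIAM Journal on Numerical Analysis*, 14:792–829, 1977.

J. van den Brand. A deterministic linear program solver in current matrix multiplication time. *Proceedings of SODA*, 2020.

M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68(1), 2021.

S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. *Proceedings of STOC*, 2021. arXiv:2011.05365.

G. Frison and M. Diehl. HPIPM: a high-performance quadratic programming framework for model predictive control. arXiv:2003.02547, 2020.

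Y. Gu and Z. Song. A faster small treewidth SDP solver. arXiv:2211.06033, 2022.

Y. Gu, Z. Song, and L. Zhang. A nearly-linear time algorithm for structured support vector machines. arXiv:2307.07735, 2023.

O. H. Ibarra, S. Moran, and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. *Journal of Algorithms*, 3:45–56, 1982.

S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

J. A. Kelner. Solving linear systems in $\tilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

Y. T. Lee and S. S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

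E. Poupard, W. P. Heath, and S. Güttel. A Hamiltonian decomposition for fast interior-point solvers in model predictive control. MIMS EPrint 2020.6, The University of Manchester, 2020.

C. V. Rao, S. J. Wright, and J. B. Rawlings. Application of interior-point methods to model predictive control. *Journal of Optimization Theory and Applications*, 99:723–757, 1998.

P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. *Proceedings of SODA*, 2024.

Y. Wang and S. Boyd. Fast model predictive control using online optimization. *IEEE Transactions on Control Systems Technology*, 18:267–278, 2010.

L. Wu and R. D. Braatz. A direct optimization algorithm for input-constrained MPC. arXiv:2306.15079, 2023.

S. Yang, T. Ohtsuka, and C. N. Jones. Brunovsky Riccati recursion for linear model predictive control. arXiv:2503.15271, 2025.
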